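\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Convergence Proof for the Truncation of Uniquely Solvable Harmonic Lyapunov Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Riedinger and Daafouz that the solution of a uniquely solvable harmonic Lyapunov equation can be approximated, to any accuracy, by solving a finite linear system for its phasors. We express the truncated solution through a geometric series whose first term is the exact solution. This one formula shows that all sufficiently large truncated systems are invertible, and that their solutions converge both in the $\ell^2$ norm of the phasors and in operator norm. The proof holds in every dimension and only requires periodic $L^2$ data, with a real state matrix. It gives an explicit error bound of order $m^{-1/2}$, where $m$ is the truncation order.
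\end{abstract}

\section{Introduction}
Harmonic modelling replaces a linear time periodic system by a time invariant system for its Fourier coefficients, or phasors \cite{Blin}. The periodic differential Lyapunov equation then becomes an algebraic equation between infinite matrices, which must be truncated before it can be solved numerically. Riedinger and Daafouz \cite{RD} proposed to truncate the linear system satisfied by the phasors of the unknown. Their main theorem \cite[Theorem~11]{RD} states that, for a bounded state matrix, the truncated solutions converge to the exact one, which is taken to be unique.

The difficulty is to show that the truncated systems are invertible and do not amplify the truncation error. In \cite{RD}, this is approached through a Floquet factorization, a spectral study of truncated harmonic matrices and estimates of Hankel correction terms, with the details given in the scalar case. Related results belong to the theory of Galerkin methods. Urabe \cite{Urabe} and Steyer and Kuether \cite{Steyer} treat nonlinear periodic problems under smoothness assumptions. For linear problems, the classical argument, recalled in \cite[Section~2]{Trogdon}, applies to compact perturbations of the identity. The closest result, with the shortest proof we know, is due to Trogdon \cite[Theorems~3.5 and~5.1]{Trogdon} and is stated for scalar periodic operators with coefficients in $H^\ell$, $\ell\ge1$. That proof preconditions the operator by an auxiliary resolvent, inverts a perturbation of the product, restricts it to an invariant subspace, and then derives an equation for the error.

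Our objective is to replace these steps by one formula for the truncated solution, Equation~\eqref{series} below. It needs no preconditioner, compactness, spectral analysis or error equation. The idea is to discard the high harmonics of the unknown \emph{before} it is multiplied by the state matrix. By the Cauchy--Schwarz inequality, this is a small perturbation of the Lyapunov operator itself. We borrow this device from Sloan's iterated Galerkin method for compact operator equations \cite{Sloan}. Our contribution is its direct use on the differential operator, and the proof that results. Assuming only $L^2$ data, a real state matrix and unique solvability, we obtain both conclusions of \cite[Theorem~11]{RD}, with a rate.

Section II collects elementary facts on Fourier series and Section III states the problem. Section IV discusses unique solvability and explains why it cannot be omitted. The theorem is proved in Section V, and Section VI concludes.

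{\bf Notations:} We write $A'$ for the transpose, $A^*$ for the conjugate transpose, $|A|$ for the Frobenius norm, $Id_n$ for the identity of size $n$ and $\otimes$ for the Kronecker product. The vector $col(X)$ lists the columns of $X$ one after the other. The period is $T>0$, $\omega:=2\pi/T$ and $j^2=-1$. The space $L^p$ consists of $T$-periodic functions with values in $\mathbb{C}^{n\times n}$, with
$$\|X\|_{L^2}^2:=\frac1T\int_0^T|X(t)|^2dt,\qquad \|X\|_{L^\infty}:=\operatorname*{ess\,sup}_t|X(t)|.$$
Statements of \cite{RD} are quoted from its arXiv version.

\section{Mathematical Preliminaries}
\subsection{Phasors, Toeplitz matrices and truncations}
The phasors of $X\in L^2$ are $X_k:=\frac1T\int_0^TX(t)e^{-j\omega kt}dt$, and we set ${\bf X}:=(X_k)_{k\in\mathbb{Z}}$. For a scalar function $x$, let $\mathcal{T}(x):=(x_{k-l})_{k,l\in\mathbb{Z}}$. For a matrix function, $\mathcal{T}(X)$ is the block matrix obtained by applying $\mathcal{T}$ to each entry. It represents multiplication by $X(t)$ on phasors. Its $m$-truncation keeps the indices $|k|,|l|\le m$ in each block.

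Let $H^1$ be the Hilbert space of absolutely continuous $T$-periodic matrix functions with $\dot X\in L^2$, normed by
$$\|X\|_{H^1}^2:=\|X\|_{L^2}^2+\omega^{-2}\|\dot X\|_{L^2}^2=\sum_{k\in\mathbb{Z}}(1+k^2)|X_k|^2.$$
For an integer $m\ge1$, define
$$\Pi_mX:=\sum_{|k|\le m}X_ke^{j\omega kt},\qquad \Pi_m^\perp X:=X-\Pi_mX.$$
These are orthogonal projections in $L^2$ and in $H^1$, and they commute with differentiation.

\subsection{Norms}
By Parseval's identity, the uniform norm controls both the norm of the phasors and the operator norm:
\begin{equation}
\|col({\bf X})\|_{\ell^2}=\|X\|_{L^2}\le\|X\|_{L^\infty},\qquad \|\mathcal{T}(X)\|_{\ell^2}\le\|X\|_{L^\infty}.\label{norms}
\end{equation}
It is controlled in turn by the following standard estimate, a version of which is used in \cite{Urabe}.

\begin{lemma}\label{tail}
For $X\in H^1$ and $m\ge1$,
$$\|X\|_{L^\infty}\le2\|X\|_{H^1},\qquad \|\Pi_m^\perp X\|_{L^\infty}\le\sqrt{2/m}\,\|X\|_{H^1}.$$
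\end{lemma}
\begin{proof}
For $S\subset\mathbb{Z}$, the Cauchy--Schwarz inequality gives
$$\sum_{k\in S}|X_k|\le\Big(\sum_{k\in S}\frac1{1+k^2}\Big)^{1/2}\|X\|_{H^1}.$$
For $S=\{|k|>m\}$, the sum in parentheses is at most $2\int_m^\infty s^{-2}ds=2/m$. For $S=\mathbb{Z}$, it is at most $4$, since the indices $|k|\le1$ contribute $2$ and the others at most $2$.
\end{proof}

\section{Problem statement}
Throughout, $A,Q\in L^2$ and $A$ is real. Set $\mathcal{A}:=\mathcal{T}(A)$, $\mathcal{Q}:=\mathcal{T}(Q)$ and $\mathcal{N}:=Id_n\otimes diag(j\omega k,\ k\in\mathbb{Z})$. The harmonic Lyapunov equation for $\mathcal{P}=\mathcal{T}(P)$ is
\begin{equation}
(\mathcal{A}-\mathcal{N})^*\mathcal{P}+\mathcal{P}(\mathcal{A}-\mathcal{N})+\mathcal{Q}=0.\label{hle}
\end{equation}
Introduce the operators
$$MX:=A'X+XA,\qquad LX:=\dot X+MX.$$
With $a:=2\|A\|_{L^2}$, we have
\begin{equation}
\|MX\|_{L^2}\le a\|X\|_{L^\infty},\label{M}
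\end{equation}
so the Lyapunov operator $L$ is bounded from $H^1$ to $L^2$. Since $\mathcal{N}^*=-\mathcal{N}$ and $\mathcal{N}\mathcal{P}-\mathcal{P}\mathcal{N}=\mathcal{T}(\dot P)$ entry by entry, the left side of \eqref{hle} is $\mathcal{T}(LP+Q)$. The equation to be solved is therefore
\begin{equation}
LP+Q=0,\qquad P\in H^1.\label{exact}
\end{equation}
In the setting of \cite{RD}, where $A\in L^\infty$, requiring $P\in H^1$ is no restriction. Indeed, if $P\in L^2$ solves \eqref{hle}, then $j\omega kP_k=-(MP+Q)_k$ is square summable.

In the notation of \cite{RD}, the matrix of $L$ acting on $col({\bf X})$ is
$$\mathcal{L}:=Id_n\otimes(\mathcal{A}-\mathcal{N})^*+Id_n\circ\mathcal{A}^*,\qquad\text{where } Id_n\circ\mathcal{A}^*=\mathcal{T}(A'\otimes Id_n).$$
The first term represents $X\mapsto\dot X+A'X$ and the second represents $X\mapsto XA$. Let $\mathcal{L}_m$ be the square matrix of size $n^2(2m+1)$ obtained by $m$-truncating every block of $\mathcal{L}$, and let ${\bf Q}|_m:=(Q_k)_{|k|\le m}$. The exact and truncated solutions are defined in \cite{RD} by
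\begin{equation}
col({\bf P}):=-\mathcal{L}^{-1}col({\bf Q}),\qquad col(\tilde{\bf P}_m):=-\mathcal{L}_m^{-1}col({\bf Q}|_m),\label{defs}
\end{equation}
the phasors of $\tilde P_m$ of order $|k|>m$ being zero. As $\mathcal{L}_m$ is the matrix of $\Pi_mL$ on the range of $\Pi_m$, the truncated system reads
\begin{equation}
\Pi_m(L\tilde P_m+Q)=0,\qquad \tilde P_m=\Pi_m\tilde P_m.\label{trunc}
\end{equation}
We have to show that $\mathcal{L}_m$ is invertible for large $m$, and that $\|col({\bf P}-\tilde{\bf P}_m)\|_{\ell^2}$ and $\|\mathcal{P}-\tilde{\mathcal{P}}_m\|_{\ell^2}$ tend to zero, where $\tilde{\mathcal{P}}_m:=\mathcal{T}(\tilde P_m)$.

\section{Invertibility of the Lyapunov operator}
\subsection{Unique solvability}
The definition of ${\bf P}$ in \eqref{defs} presupposes that \eqref{exact} has exactly one solution. This will be our only assumption. The following proposition is classical (see \cite{Bolzern}); we include its proof for $L^2$ data.

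\begin{proposition}\label{inv}
If \eqref{exact} has a unique solution, then $L:H^1\to L^2$ is bijective and there is $\gamma>0$, depending only on $A$ and $T$, such that
\begin{equation}
\|L^{-1}F\|_{H^1}\le\gamma\|F\|_{L^2}\quad\text{for all }F\in L^2.\label{gamma}
\end{equation}
\end{proposition}
\begin{proof}
Let $\Phi$ be the absolutely continuous and invertible solution of $\dot\Phi=A\Phi$, $\Phi(0)=Id_n$. Since $\frac{d}{dt}(\Phi'X\Phi)=\Phi'(LX)\Phi$, the solutions of $LX=F$ on $[0,T]$ are given by
$$\Phi(t)'X(t)\Phi(t)=X(0)+\int_0^t\Phi'F\Phi\,ds.$$
They are bounded, so $\dot X=F-MX$ is square integrable. The condition $X(T)=X(0)$ is the square linear system
\begin{equation}
\Phi(T)'X(0)\Phi(T)-X(0)=\int_0^T\Phi'F\Phi\,ds\label{stein}
\end{equation}
for $X(0)$. Uniqueness means that $L$ is injective, so this system is nonsingular. Thus $L$ is bijective, and the two formulas give $\|X\|_{L^\infty}\le c\|F\|_{L^2}$ for a constant $c$. Then $\|\dot X\|_{L^2}\le(1+ac)\|F\|_{L^2}$ by \eqref{M}, and \eqref{gamma} follows.
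\end{proof}

The matrix of \eqref{stein} is $\Phi(T)'\otimes\Phi(T)'-Id_{n^2}$. Unique solvability therefore holds exactly when $\mu\nu\ne1$ for all eigenvalues $\mu,\nu$ of $\Phi(T)$, distinct or not. In particular, it holds when $\dot x=A(t)x$ is asymptotically stable.

\subsection{Example}
Theorem~11 of \cite{RD} also assumes that $\mathcal{A}-\mathcal{N}$ is invertible. We do not use this assumption, and it cannot replace uniqueness, to which the proof of \cite[Theorem~10]{RD} appeals in order to invert $\mathcal{L}$. Take
$$A:=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad X:=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
Then $\mathcal{A}-\mathcal{N}$ is diagonal with entries $\pm1-j\omega k$, so it has a bounded inverse. However, $X$ is constant and $LX=0$. Hence $\mathcal{L}$ and every $\mathcal{L}_m$ are singular, and neither object in \eqref{defs} is defined. The theorem below covers every case in which ${\bf P}$ is defined by \eqref{defs}.

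\section{Solving the Harmonic Lyapunov equation}
We can now prove \cite[Theorem~11]{RD}, in a quantitative form and with $A\in L^2$ in place of $A\in L^\infty$.

\begin{theorem}\label{main}
Let $A,Q\in L^2$, with $A$ real, and assume that \eqref{exact} has a unique solution $P$. Let $a$ and $\gamma$ be as in \eqref{M} and \eqref{gamma}. For every positive integer $m\ge8a^2\gamma^2$, the matrix $\mathcal{L}_m$ is invertible and
\begin{equation}
\|P-\tilde P_m\|_{L^\infty}\le(1+4a\gamma)\|\Pi_m^\perp P\|_{L^\infty}\le(1+4a\gamma)\,\gamma\|Q\|_{L^2}\sqrt{2/m}.\label{bound}
\end{equation}
Consequently, for every $\epsilon>0$ there is $m_0$ such that, for all $m\ge m_0$,
$$\|col({\bf P}-\tilde{\bf P}_m)\|_{\ell^2}<\epsilon\qquad\text{and}\qquad\|\mathcal{P}-\tilde{\mathcal{P}}_m\|_{\ell^2}<\epsilon.$$
\end{theorem}
\begin{proof}
Consider the operator $K:=L^{-1}M\Pi_m^\perp$ on $H^1$. By \eqref{M}, \eqref{gamma}, Lemma~\ref{tail} and the choice of $m$,
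\begin{equation}
\|KX\|_{H^1}\le a\gamma\|\Pi_m^\perp X\|_{L^\infty}\le\tfrac12\|X\|_{H^1}.\label{K}
\end{equation}
Hence $Y:=P+KP+K^2P+\cdots$ converges in $H^1$ and satisfies $Y=P+KY$. Applying $L$ gives $\dot Y+MY=-Q+M\Pi_m^\perp Y$, that is,
$$\dot Y+M\Pi_mY+Q=0.$$
Applying $\Pi_m$, which commutes with differentiation, shows that $\Pi_mY$ solves \eqref{trunc}. For the same $m$, this construction works for every $Q\in L^2$, with $P=-L^{-1}Q$. The square matrix $\mathcal{L}_m$ is therefore onto, hence invertible, and
\begin{equation}
\tilde P_m=\Pi_m(P+KP+K^2P+\cdots).\label{series}
\end{equation}
By \eqref{K} and \eqref{series},
\begin{equation}
\|\tilde P_m-\Pi_mP\|_{H^1}\le2\|KP\|_{H^1}\le2a\gamma\|\Pi_m^\perp P\|_{L^\infty}.\label{low}
\end{equation}
Since $P-\tilde P_m=\Pi_m^\perp P-(\tilde P_m-\Pi_mP)$ and $\|P\|_{H^1}\le\gamma\|Q\|_{L^2}$, Lemma~\ref{tail} gives \eqref{bound}. The last assertion follows from \eqref{norms}.
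\end{proof}

\begin{remark}
The function $Y$ is the analogue of the iterate in \cite{Sloan}, and the position of the projection is what shortens the proof. The usual Galerkin argument perturbs $L$ by $\Pi_m^\perp M$. Testing on $X=Id_n$ shows that the norm of this operator from $H^1$ to $L^2$ is at least $n^{-1/2}\|\Pi_m^\perp(A+A')\|_{L^2}$, so its decay is not controlled by the size of $A$. This is where compactness, smoothness or a preconditioner is used. In contrast, $M\Pi_m^\perp$ has norm at most $a\sqrt{2/m}$.
\end{remark}

\begin{remark}
In \cite{RD}, the operator norm estimate is deduced from the estimate on the phasors by means of \cite[Proposition~3]{RD}, which asserts that $\|\mathcal{T}(X)\|_{\ell^2}\le\|col({\bf X})\|_{\ell^2}$. That inequality fails in general: the scalar function $x(t):=\frac1r\sum_{k=1}^re^{j\omega kt}$ has phasors of norm $r^{-1/2}$, whereas $\|\mathcal{T}(x)\|_{\ell^2}=\|x\|_{L^\infty}=1$. The uniform bound \eqref{bound} makes this step unnecessary.
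\end{remark}

The same series gives the convergence of the residual, stated in \cite[Corollary~5]{RD}, and justifies its use as a stopping test. It also gives a better rate for the phasors when $A$ is bounded.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, and for $m$ as in that theorem:
\begin{enumerate}
\item the residual $R_m:=L\tilde P_m+Q$ tends to zero in $L^2$ as $m\to\infty$, and $\|P-\tilde P_m\|_{L^\infty}\le2\gamma\|R_m\|_{L^2}$;
\item if $A\in L^\infty$, then $\|col({\bf P}-\tilde{\bf P}_m)\|_{\ell^2}\le(1+4\gamma\|A\|_{L^\infty})\,\gamma\|Q\|_{L^2}/m$.
\end{enumerate}
\end{corollary}
\begin{proof}
We have $\Pi_mP\to P$ in $H^1$, so $\tilde P_m\to P$ in $H^1$ by \eqref{low}. As $R_m=L(\tilde P_m-P)$, the first item follows from the boundedness of $L$, \eqref{gamma} and Lemma~\ref{tail}. If $A\in L^\infty$, then $\|KP\|_{H^1}\le2\gamma\|A\|_{L^\infty}\|\Pi_m^\perp P\|_{L^2}$. The first inequality in \eqref{low} gives
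$$\|P-\tilde P_m\|_{L^2}\le(1+4\gamma\|A\|_{L^\infty})\|\Pi_m^\perp P\|_{L^2},$$
and $\|\Pi_m^\perp P\|_{L^2}\le\|P\|_{H^1}/m\le\gamma\|Q\|_{L^2}/m$.
\end{proof}

\section{Conclusion}
For a uniquely solvable harmonic Lyapunov equation with $L^2$ data and a real state matrix, the truncated solution of sufficiently high order is the projection of a geometric series that starts at the exact solution. This gives both conclusions of the approximation theorem of Riedinger and Daafouz, in any dimension and with explicit error bounds. The result covers in particular the stable Lyapunov equations that arise in the Riccati iteration of \cite{RD}; the convergence of that iteration is a separate question, which we have not examined.

\end{document}
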